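# An Asymptotically Sharp Limit on the Convergence Rate of Time-Invariant Certainty-Equivalent Flux Observers for the IPMSM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yi, Ortega, Choi and Nam [14] accelerate a sensorless observer for the interior permanent magnet synchronous motor by replacing its gradient estimator with Kreisselmeier's, while keeping a certainty-equivalent compensation of the saliency. We ask how much *any* change of estimator can achieve. The motor runs at constant electrical speed $\omega$, with constant loads satisfying $|(L_d-L_q)\mathbf i|\le\kappa\psi_m$, $\kappa<1$. The estimator is any finite-dimensional system that is linear and time-invariant in the rotating frame and sees the load only through the regressor. We prove that the worst-case exponential rate is below $2.5\,\omega/\kappa$, and that the best local rate is $(\sqrt5-1+o(1))\,\omega/\kappa$ as $\kappa\to0$. We also find the sharp constants when the sign of the torque is known. For small $\kappa$, Kreisselmeier's estimator reaches the optimal order locally and, with a modified safeguard, globally. At low speed and for one sign of the torque, however, a large adaptation gain destabilizes it for every value of the prefilter constant.

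## 1 Introduction

A sensorless drive reconstructs the rotor angle from the stator voltages and currents, usually by estimating a flux. For surface-mounted motors this problem is well understood. A gradient observer was given in [10] and made global in [9]. Inverting Kreisselmeier's regression extension (KRE) [7] even recovers the flux exactly, as soon as the extended regressor is nonsingular [15].

The interior permanent magnet synchronous motor (IPMSM) is harder. Apart from the design of [8], the main route to a global observer has been a linear regression for the active flux, perturbed by a term that depends on the unknown angle [2]. In [11] this term is evaluated at the current estimate, by certainty equivalence, and a gradient estimator with small gain is applied. In [14] the gradient is replaced by the KRE estimator, with the help of a "virtual" invariant manifold. The motivation is that, for an unperturbed regression, this estimator becomes arbitrarily fast as its gain grows.

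We ask whether that property survives certainty equivalence, for the KRE or for any other estimator. Let $\kappa<1$ bound the ratio of saliency flux to magnet flux. We obtain three results for constant speed $\omega$ and constant load.

- For estimators that are time-invariant in the rotating frame and see the load only through the regressor, the worst-case rate is below $2.5\,\omega/\kappa$, whatever their order and gains. The optimal local rate is asymptotic to $(\sqrt5-1)\omega/\kappa$ as $\kappa\to0$ (Proposition 1).
- For small $\kappa$, the observer of [14] can be tuned to the local rate $\omega/(2\kappa)$, whereas the gradient cannot exceed $\omega$. It also has an explicit low-speed region where high gain makes it unstable (Proposition 2).
- For small $\kappa$, a change in its safeguard against division by zero gives the global rate $\omega/(16\kappa)$ (Proposition 3).

The closest earlier work is the small-signal analysis of synchronous motor observers. Instability regions of particular schemes are mapped in [13], and in [4] a gain that depends explicitly on the load assigns the local poles freely. The limit found here therefore belongs to the architecture of [11,14], and is not a limit of the motor. We know of no earlier rate bound covering all estimators in that architecture. The proof adapts Tannenbaum's conformal-mapping treatment of gain margins [12] and uses a matrix construction of Agler and Young [1].

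**Nomenclature.** We identify $\mathbb R^2$ with $\mathbb C$, and $J$ is the matrix of multiplication by $j$. The open unit disc is $\mathbb D$. The symbol $p$ denotes both $d/dt$ and the Laplace variable, and $\tilde{(\cdot)}:=\hat{(\cdot)}-(\cdot)$.

## 2 Motor Model and Problem Formulation

Let $\lambda,\mathbf v,\mathbf i$ be the stator flux, voltage and current, $\theta$ the rotor angle and $\psi_m$ the magnet flux. Let $L_0:=L_d-L_q\neq0$. The motor and its active flux $\mathbf x$ satisfy
$$\dot\lambda=\mathbf v-R\mathbf i,\qquad \mathbf x:=\lambda-L_q\mathbf i=(\psi_m+L_0\mathbf i^\top\mathbf c)\,\mathbf c,\qquad \mathbf c:=\mathrm e^{j\theta}.\tag{1}$$
For $\alpha>0$, put $H_2:=\alpha/(p+\alpha)$ and $H_1:=\alpha p/(p+\alpha)$, the latter realized as $\alpha(1-H_2)$. The measurable signals used in [11,14] are
$$\Omega_1:=H_2[\mathbf v-R\mathbf i-L_qp\mathbf i],\qquad \Omega_2:=\Omega_1-L_0H_1[\mathbf i],\qquad \Phi:=\Omega_1+\Omega_2,$$
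$$y:=L_0H_2[\mathbf i]^\top\Omega_1+\tfrac1\alpha|\Omega_1|^2+\tfrac1\alpha H_2[\Omega_2^\top\Omega_1].$$
With $\ell:=\psi_mL_0$, a *certainty-equivalent observer* has the form
$$\dot{\hat\lambda}=\mathbf v-R\mathbf i+E,\quad \hat{\mathbf x}=\hat\lambda-L_q\mathbf i,\quad \hat d=-\ell H_1[\mathbf i^\top\hat{\mathbf c}],\quad e=\Phi^\top\hat{\mathbf x}+\hat d-y.\tag{2}$$
Here $\hat{\mathbf c}$ is bounded and equals $\hat{\mathbf x}/|\hat{\mathbf x}|$ when $\hat{\mathbf x}$ is near $\mathbf x$. The *standard safeguard* of [11,14] uses this formula for $|\hat{\mathbf x}|\ge\epsilon$ and sets $\hat{\mathbf c}=0$ otherwise.

The *estimator* produces $E$ from $\Phi$ and $e$. In [11] it is $E=-\gamma\Phi e$. In [14] it is, with $a,\gamma>0$ and $Q(0)=0$,
$$\dot Q=-a(Q-\Phi\Phi^\top),\qquad \dot Y=-a(Y-\Phi e)+QE,\qquad E=-\gamma Y.\tag{3}$$

**Rate Problem.** Find the largest exponential rate of decay of $\tilde{\mathbf x}$ that a choice of $\alpha$ and of the estimator can guarantee over a given set of loads. □

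## 3 Assumptions and Preliminary Results

The regression below is [11, Lemma 1]. Since rates matter here, we check that its transient term can be absorbed exactly.

**Lemma 1.** For suitable initial states of the two filters displayed,
$$\Phi=H_1[2\mathbf x-L_0\mathbf i],\qquad y=\Phi^\top\mathbf x+d,\qquad d=-\ell H_1[\mathbf i^\top\mathbf c].$$

*Proof.* The first identity follows from $\Omega_1=H_2[\dot{\mathbf x}]$. Let
$$M:=(\mathbf x-\Omega_1/\alpha)^\top(\mathbf x-L_0\mathbf i-\Omega_2/\alpha)+\alpha^{-2}H_2[\Omega_2^\top\Omega_1].$$
The two factors in parentheses have derivatives $\Omega_1$ and $\Omega_2$. Hence
$$\dot M=\Phi^\top\mathbf x-y=\alpha\big(\mathbf x^\top(\mathbf x-L_0\mathbf i)-M\big).$$
By (1), $\mathbf x^\top(\mathbf x-L_0\mathbf i)=\psi_m^2+\ell\,\mathbf i^\top\mathbf c$. So $\dot M=H_1[\ell\,\mathbf i^\top\mathbf c]$, with filter state $M-\psi_m^2$. □

The error equations of (2) are therefore
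$$\dot{\tilde{\mathbf x}}=E,\qquad e=\Phi^\top\tilde{\mathbf x}+\tilde d,\qquad \tilde d=-H_1[w],\qquad w:=\ell\,\mathbf i^\top(\hat{\mathbf c}-\mathbf c).\tag{4}$$

**Assumption 1** (*Steady operation*). $\theta=\omega t$ with $\omega>0$, and $L_0\mathbf i=\psi_m m\,\mathrm e^{j\theta}$. The constant *load* $m$ belongs to $\mathcal L:=\{m\in\mathbb C:|m|\le\kappa\}$, where $0<\kappa<1$.

We also use the half-discs $\mathcal L_\pm:=\{m\in\mathcal L:\pm\operatorname{Im}m\ge0\}$. When $L_d<L_q$, $\mathcal L_+$ corresponds to braking and $\mathcal L_-$ to motoring.

Write $2+m=\rho\,\mathrm e^{j\chi}$ and $h:=H_1(j\omega)$. Since $2\mathbf x-L_0\mathbf i=\psi_m(2+\bar m)\mathrm e^{j\theta}$, the steady state of the regressor is
$$\Phi=\psi_m\rho\,h\,\mathrm e^{j(\theta-\chi)}.\tag{5}$$

**Assumption 2** (*Time-invariant estimator*). When $\Phi$ and the filters driven only by $\Phi$ are in steady state,
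$$E=\Phi\cdot\big(K_1(p)[e]+jK_2(p)[e]\big),$$
with $K_1,K_2$ real, rational and proper. They may depend arbitrarily on $|\Phi|,\omega,\alpha,\kappa$ and the motor parameters, but not otherwise on $m$.

**Remark 1.** In steady state, $Q$ is constant and positive definite in the frame attached to $\Phi$. Assumption 2 thus covers the gradient estimator, the KRE estimator (3), its mixed version $E=-\gamma\det(Q)\operatorname{adj}(Q)Y$, and their normalized variants. It also covers least squares with forgetting, $E=-aQ^{-1}\Phi e$, which keeps $Y\equiv0$ and amounts to inverting the KRE algebraically.

An observer has *rate $\sigma>0$* on a set of loads if, for each load in the set, its linearized error system is asymptotically stable and all its solutions satisfy $\tilde{\mathbf x}=O(\mathrm e^{-\sigma t})$. Exponential stability of the nonlinear error system passes to the linearization with the same rate, so upper bounds apply to it too. We write $\sigma^*(\mathcal S)$ for the supremum of the rates on $\mathcal S$, over all $\alpha$ and all estimators satisfying Assumption 2.

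To linearize (4), put $\tilde{\mathbf x}=(\eta_1+j\eta_2)\mathrm e^{j(\theta-\chi)}$ and let $E'$ be $E$ in the same frame. To first order, the angle error is $(\eta_2\cos\chi-\eta_1\sin\chi)/|\mathbf x|$, where $|\mathbf x|=\psi_m(\rho\cos\chi-1)$. The signal $w$ is $\psi_m^2\rho\sin\chi$ times this error. With $\mathbf h:=\operatorname{col}(\operatorname{Re}h,\operatorname{Im}h)$, we get
$$\dot\eta=-\omega J\eta+E',\qquad e=\psi_m\rho\,(\mathbf h^\top\eta-H_1[u]),\tag{6}$$
$$u=b_1\eta_2-b_2\eta_1,\qquad b_1:=\frac{\sin\chi\cos\chi}{\rho\cos\chi-1},\qquad b_2:=\frac{\sin^2\chi}{\rho\cos\chi-1}.\tag{7}$$
Let $\operatorname{col}(A,B)$ be the transfer function from $u$ to $\eta$ of (6) together with the estimator. It depends on the load only through $\rho$. Closing the loop (7) gives the return difference
$$f_m(p):=1-b_1B(p)+b_2A(p).$$

**Lemma 2.** Let $0\in\mathcal S\subset\mathcal L$.

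**(i)** Suppose an observer has rate $\sigma$ on $\mathcal S$. Then the functions $A,B$ corresponding to $\rho=2$ are analytic in $\operatorname{Re}p>-\sigma$ and satisfy
$$A(0)=B(0)=0,\qquad A(\pm j\omega)=1,\qquad B(\pm j\omega)=\pm j.\tag{8}$$
Moreover, $f_m$ has no zero in that half-plane for any $m\in\mathcal S$ with $\rho=2$.

**(ii)** Let $A,B$ be real, rational and strictly proper, and satisfy (8). Suppose that in $\operatorname{Re}p\ge-\sigma$ they have no pole and no $f_m$, $m\in\mathcal S$, has a zero. Then $\sigma^*(\mathcal S)\ge\sigma$.

*Proof.* (i) For $m=0$ we have $\rho=2$ and $b_1=b_2=0$, so the loop is open. An impulse response is a free solution, hence $A,B$ are analytic in the half-plane. For any other load with $\rho=2$, add an external input to (7). Its transfer function to $\eta$ is $\operatorname{col}(A,B)/f_m$, which is analytic for the same reason. So is $1/f_m=1+(b_1B-b_2A)/f_m$.

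The values at $0$ follow from $H_1(0)=0$. For $u=\cos\omega t$, take $\eta=\operatorname{col}(\cos\omega t,-\sin\omega t)$, with $H_1$ in steady state and the estimator at rest. Then $e=0$ and (6) holds. By stability this is the steady-state response, which gives the values at $\pm j\omega$.

(ii) Take $\alpha>\sigma$. Write $\operatorname{col}(A,B)/H_1=N/D$, where $D$ is monic with roots in $\operatorname{Re}p<-\sigma$ and $\deg N<\deg D$. By (8), $N/D=\operatorname{col}(1,j)/h$ at $j\omega$. Hence $p^2+\omega^2$ divides both $(pI+\omega J)N$ and $D-\mathbf h^\top N$. Cancel this factor in
$$E'=-\frac1{\psi_m\rho}\,\frac{(pI+\omega J)N}{D-\mathbf h^\top N}\,[e],$$
and realize the resulting proper system with order $\deg D-2$. It satisfies Assumption 2 because $\psi_m\rho=|\Phi|/|h|$.

Substitution in (6) gives the transfer function $\operatorname{col}(A,B)$ for every $\rho$, with characteristic polynomial $(p+\alpha)D$. Closing (7) turns this polynomial into $(p+\alpha)Df_m$, whose roots lie in $\operatorname{Re}p<-\sigma$. □

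## 4 Main Result

**Proposition 1.** Consider the motor (1) and the observers (2) under Assumptions 1 and 2.

**(a)** For every $\kappa\in(0,1)$,
$$\sigma^*(\mathcal L)\le\frac{15}{\sqrt{37}}\,\frac\omega\kappa<2.5\,\frac\omega\kappa .$$

**(b)** The optimal rates satisfy
$$\lim_{\kappa\to0}\frac\kappa\omega\,\sigma^*(\mathcal L)=\sqrt5-1,\qquad \lim_{\kappa\to0}\frac\kappa\omega\,\sigma^*(\mathcal L_\pm)=\frac29\big(\sqrt{73}\mp1\big).$$

*Proof.* **Step 1: loads that the estimator cannot tell apart.** Suppose an observer has rate $\sigma$ on $\mathcal L$ or on $\mathcal L_\pm$. Consider the loads with $\rho=2$, namely $m=2(\mathrm e^{j\chi}-1)$, and put $s:=\tan(\chi/2)$. The sign of $s$ is that of $\operatorname{Im}m$, and $|m|\le\kappa$ is equivalent to
$$|s|\le s_0:=\kappa/\sqrt{16-\kappa^2}.$$
From (7), for $s\ne0$,
$$(1+s^2)(1-3s^2)f_m=s^4\,\Pi(1/s),\qquad \Pi(z):=z^4-2Bz^3+(4A-2)z^2+2Bz-3 .$$
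By (8), the roots of $\Pi$ at three points are the same for every estimator:
$$\{\sqrt3,-\sqrt3,j,-j\}\ \text{ at }p=0,\qquad \{1,-1,\pm3j,\mp j\}\ \text{ at }p=\pm j\omega.\tag{9}$$

Let $z_1(p),\dots,z_4(p)$ be the roots of $\Pi$ multiplied by $s_0$. By Lemma 2(i), for $\operatorname{Re}p>-\sigma$ they lie in the domain $\mathcal D$ below. This domain is the image of $\mathbb D$ under a conformal map $\Psi(\zeta)=\Psi_1\zeta+\Psi_2\zeta^2+\cdots$.

| Loads | $\mathbb C\setminus\mathcal D$ | $\Psi(\zeta)$ | $(\Psi_1,\Psi_2)$ |
|---|---|---|---|
| $\mathcal L$ | $(-\infty,-1]\cup[1,\infty)$ | $2\zeta/(1+\zeta^2)$ | $(2,0)$ |
| $\mathcal L_\pm$ | $\pm[1,\infty)$ | $\pm4\zeta/(1+\zeta)^2$ | $(\pm4,\mp8)$ |

Put $\zeta_i:=\Psi^{-1}(z_i)\in\mathbb D$. The individual $\zeta_i$ may have branch points, but their symmetric polynomials are analytic in $p$. Indeed, their power sums are locally contour integrals of $\Psi^{-1}(s_0z)^n\,\Pi'(z)/\Pi(z)$.

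**Step 2: proof of (a).** For the load set $\mathcal L$, the function $S:=\frac14\sum\zeta_i^2$ maps the half-plane analytically into $\mathbb D$. Here
$$\zeta_i^2=Z(z_i^2),\qquad Z(x):=\frac{1-\sqrt{1-x}}{1+\sqrt{1-x}},\qquad Z'(x)=\frac1{\sqrt{1-x}\,(1+\sqrt{1-x})^2}.$$
On $x<1$, $Z'$ is a decreasing convex function of the concave function $\sqrt{1-x}$. It is therefore convex, and its tangent at $0$ gives $Z'(x)\ge(1+x)/4$.

Let $\tau:=s_0^2<1/15$. By (9), $S_0:=S(0)$ and $S_1:=S(\pm j\omega)$ are real, and $\Delta:=S_0-S_1$ satisfies
$$4\Delta=2\int_\tau^{3\tau}Z'+\int_{-9\tau}^{-\tau}Z'\ \ge\ \tau(3-8\tau)=\frac{\kappa^2}{16}(1+\tau)(3-8\tau)\ \ge\ \frac{37}{225}\kappa^2 .$$
The function $(S-S_1)/(1-S_1S)$ is bounded by one and vanishes at $\pm j\omega$. By the Schwarz lemma, its modulus is at most $|p^2+\omega^2|/|(p+2\sigma)^2+\omega^2|$. Setting $p=0$ and using $-S_0S_1\le\Delta^2/4$ gives
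$$\frac{\Delta}{1+\Delta^2/4}\le\frac{\omega^2}{\omega^2+4\sigma^2}.$$
Since $\Delta<2$, this implies $\sigma^2<\omega^2/(4\Delta)$, and (a) follows.

**Step 3: the limit $\kappa\to0$.** Put $\varepsilon:=2s_0$, so that $\varepsilon\ge\kappa/2$ and $\varepsilon/\kappa\to1/2$. Introduce
$$\nu:=\varepsilon p/\omega,\qquad A_\varepsilon:=\varepsilon^2A,\qquad B_\varepsilon:=\varepsilon B.$$
Conditions (8) become
$$A_\varepsilon=-\nu^2,\quad B_\varepsilon=\nu\qquad\text{at }\nu=0,\pm j\varepsilon.\tag{10}$$
The $z_i$ are the roots of $z^4-B_\varepsilon z^3+(A_\varepsilon-2s_0^2)z^2+s_0^2B_\varepsilon z-3s_0^4$.

Fix $r>0$, and suppose that the rate $r\omega/\varepsilon$ is achieved along a sequence $\kappa\to0$. On $\operatorname{Re}\nu>-r$, the polynomial $\Gamma(\nu,\zeta):=\prod_i(\zeta-\zeta_i)$ has uniformly bounded analytic coefficients. By Montel's theorem, a subsequence converges locally uniformly to some $\Gamma_0$. By (9), $\Gamma_0(0,\zeta)=\zeta^4$.

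For each fixed $|\zeta|\ge1$, the functions $\Gamma(\cdot,\zeta)$ have no zeros. By Hurwitz's theorem, neither has $\Gamma_0(\cdot,\zeta)$. So the roots of $\Gamma_0$ lie in the *open* disc, and the unordered $z_i$ converge locally uniformly to points of $\mathcal D$.

Consequently $A_\varepsilon,B_\varepsilon$ converge to analytic functions $A_0,B_0$, and both roots $z_1,z_2$ of $z^2-B_0z+A_0$ lie in $\mathcal D$. The three nodes in (10) merge, giving
$$z_1+z_2=\nu+O(\nu^3),\qquad z_1z_2=-\nu^2+O(\nu^3).\tag{11}$$
At $\nu=0$, the quotients $z_i/\nu$ are the roots of $z^2-z-1$, namely $\varphi:=(1+\sqrt5)/2$ and $-1/\varphi$. These are distinct, so each $z_i$ is analytic near $0$.

Map the half-plane onto $\mathbb D$ by $\mu:=\nu/(\nu+2r)$, so that $\nu=2r(\mu+\mu^2+\cdots)$. Expand $\zeta_i=\Psi^{-1}(z_i)=k_i\mu+g_i\mu^2+\cdots$. Up to ordering, (11) is equivalent to
$$k_1=\frac{2r\varphi}{\Psi_1},\qquad k_2=-\frac{2r}{\varphi\Psi_1},\qquad g_1+g_2=g:=\frac{2r-\Psi_2(k_1^2+k_2^2)}{\Psi_1}.\tag{12}$$

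**Step 4: the upper bound in (b).** We claim that
$$|k_1|\le1,\qquad |g|\le2-k_1^2-k_2^2.\tag{13}$$
The functions $\Sigma:=(\zeta_1+\zeta_2)/\mu$ and $P:=\zeta_1\zeta_2/\mu^2$ are bounded and analytic in $\mathbb D$. Following [1], take the inner–outer factorization $\Sigma^2/4-P=F_{\rm in}F_{\rm out}$ and set
$$F:=\begin{bmatrix}\Sigma/2&F_{\rm in}\sqrt{F_{\rm out}}\\ \sqrt{F_{\rm out}}&\Sigma/2\end{bmatrix}.$$
This matrix is bounded and analytic, with eigenvalues $\zeta_i/\mu$. Almost everywhere on the unit circle, it has spectral radius at most one and its off-diagonal entries have equal modulus. It is therefore normal there, and so $\|F\|\le1$ in $\mathbb D$.

The eigenvalues of $F_0:=F(0)$ are $k_1,k_2$, which proves the first inequality. The matrix Schwarz–Pick lemma [3] states that an analytic $F$ with $\|F\|\le1$ in $\mathbb D$ satisfies
$$F'(0)=(I-F_0F_0^*)^{1/2}\,U\,(I-F_0^*F_0)^{1/2}\quad\text{for some }\|U\|\le1.$$
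Cauchy–Schwarz and Schur's eigenvalue inequality then give
$$|g|=|\operatorname{tr}F'(0)|\le2-\operatorname{tr}(F_0^*F_0)\le2-k_1^2-k_2^2 .$$
This proves (13). By (12), the two inequalities read as follows.

- For $\mathcal L$: $\varphi r\le1$ and $r\le2-3r^2$. Together they say $r\le r^*:=1/\varphi$.
- For $\mathcal L_\pm$: $\varphi r\le2$ and $\frac12|3r^2\pm r|\le2-\frac34r^2$. Together they say $r\le r^*:=(\sqrt{73}\mp1)/9$.

Hence $\limsup\kappa\sigma^*/\omega\le2r^*$, which is the constant claimed in each case.

**Step 5: the lower bound in (b).** Let $0<r<r^*$ and define $k_1,k_2,g$ by (12). Both inequalities (13) are now strict. For $\delta>0$, set
$$\zeta_i:=\frac{\mu}{1+\delta\nu}\cdot\frac{k_i+\vartheta\mu}{1+k_i\vartheta\mu},\qquad \vartheta:=\frac{g+2r\delta(k_1+k_2)}{2-k_1^2-k_2^2}.$$
The coefficient of $\mu^2$ in $\zeta_i$ is $\vartheta(1-k_i^2)-2r\delta k_i$, so (12) holds. On $\operatorname{Re}\nu\ge-r$, the first factor is bounded by $1/(1-\delta r)$. The second is bounded by a constant below one, uniformly for small $\delta$. Fix $\delta$ so small that $\sup|\zeta_i|<1$.

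The functions $z_i:=\Psi(\zeta_i)$ are real, rational and strictly proper. They satisfy (11) and map the closed half-plane into a compact subset of $\mathcal D$. Put $B_0:=z_1+z_2$ and $A_0:=z_1z_2$. Then
$$1-\beta B_0+\beta^2A_0=(1-\beta z_1)(1-\beta z_2)\tag{14}$$
is bounded away from zero on that half-plane. This holds uniformly for $\beta\in[-1,1]$ in the case $\mathcal L$, and for $\pm\beta\in[0,1]$ in the case $\mathcal L_\pm$.

To enforce (10) exactly, add to each of $A_0,B_0$ a real quadratic divided by $(\nu+r+1)^3$, and call the results $A_\varepsilon,B_\varepsilon$. By (11), each quadratic interpolates at $0,\pm j\varepsilon$ a fixed function with a triple zero at the origin. So the corrections tend to zero uniformly on the half-plane as $\kappa\to0$.

For any load in the set considered, $\beta:=\sin\chi/\varepsilon$ lies in the required interval, because $|\sin\chi|\le\kappa/2$. Moreover, $b_1/\varepsilon=\beta+O(\kappa)$ and $b_2/\varepsilon^2=\beta^2+O(\kappa)$. With $A:=A_\varepsilon/\varepsilon^2$ and $B:=B_\varepsilon/\varepsilon$, the function $f_m$ thus differs from (14) by $o(1)$, uniformly in $m$ and $\nu$. For small $\kappa$, Lemma 2(ii) gives $\sigma^*\ge r\omega/\varepsilon$. Letting $r\uparrow r^*$ completes the proof. □

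**Remark 2.** The golden ratio has a simple origin. By (8), a fast estimator acts at low frequency as a differentiator in one channel and as a double differentiator in the other: $B\approx p/\omega$ and $A\approx-p^2/\omega^2$. Certainty equivalence feeds both back, so $f_m\approx1-z-z^2$ with $z=\chi p/\omega$.

**Remark 3.** The three constants are approximately $1.24$, $1.68$ and $2.12$. Knowing the sign of the torque therefore changes the constant but not the order. Gains scheduled on the full load, as in [4], fall outside Assumption 2. So do periodic gains, which are known to evade gain-margin limits in other problems [5].

## 5 Application to the KRE Observer

For the gradient estimator at $m=0$, the characteristic polynomial of the $\eta$-dynamics is $p^2+\gamma|\Phi|^2p+\omega^2$. Its rate never exceeds $\omega$.

For (3), put $\xi:=Y-Q\tilde{\mathbf x}$, the coordinate of the virtual invariant manifold of [14]. By (4),
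$$\dot{\tilde{\mathbf x}}=-\gamma(Q\tilde{\mathbf x}+\xi),\qquad \dot\xi=-a(\xi-\Phi\tilde d).\tag{15}$$

### 5.1 High-gain behavior

**Proposition 2.** Consider the observer (2), (3) under Assumption 1. As $\gamma\to\infty$, two eigenvalues of the linearized error system have real parts tending to $-\infty$. The other three tend to the roots of
$$C(p):=(p+\alpha)\big((p+a)^2+\omega^2\big)-\frac{b_1}{\omega}(n_0p+n_1p^2)+b_2\Big(n_1p-\frac{n_0}{\omega^2}p^2\Big),$$
where $n_0:=a(a\alpha-2\omega^2)$ and $n_1:=a(a+2\alpha)$. Moreover:

**(i)** If $\omega<\dfrac{ab_1}{2(1+b_2)}$, then for every $\alpha>0$ the error system is unstable for all sufficiently large $\gamma$.

**(ii)** For all sufficiently small $\kappa$, there are $a,\alpha$ such that the observer has rate $\omega/(2\kappa)$ on $\mathcal L$ for all sufficiently large $\gamma$.

*Proof.* In the rotating frame, the linearization of (15) is a time-invariant, singularly perturbed system with fast matrix $-Q<0$. Two eigenvalues are therefore asymptotic to those of $-\gamma Q$. The others tend to those of the reduced system, in which $\tilde{\mathbf x}=-Q^{-1}\xi$ [6, Chapter 2].

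With the loop (7) open, the reduced system has characteristic polynomial $D=(p+\alpha)((p+a)^2+\omega^2)$. Its transfer functions $A,B$ are strictly proper, and they satisfy (8) as limits of those for finite $\gamma$. These conditions determine their quadratic numerators. Since $D(j\omega)=n_0+j\omega n_1$,
$$DA=n_1p-n_0p^2/\omega^2,\qquad DB=(n_0p+n_1p^2)/\omega.$$
Hence $Df_m=C$.

(i) The coefficient of $p^2$ in the monic cubic $C$ is
$$a\Big(2+2b_2-\frac{b_1a}\omega\Big)+\alpha\Big(1-\frac{2b_1a}\omega-\frac{b_2a^2}{\omega^2}\Big).\tag{16}$$
Under the hypothesis both terms are negative, so the roots have positive sum.

(ii) Take $a=4\omega/(5\kappa)$ and $\alpha=2\omega/(\delta\kappa)$. Put $\nu=\kappa p/(2\omega)$ and $\beta=2\sin\chi/\kappa\in[-1,1]$. For fixed $\delta>0$, the coefficients of $C/(\alpha a^2)$ differ by $O(\kappa)$ from those of
$$(1+\delta\nu)(1+\tfrac52\nu)^2-\beta\nu\big(1+(5+\delta)\nu\big)-\beta^2\nu^2 .$$
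For $\delta=0$ this is a quadratic. Its coefficients in the variable $\nu+\frac14$ are
$$\tfrac{25}4-5\beta-\beta^2,\qquad \tfrac18(15+12\beta+4\beta^2),\qquad \tfrac1{64}(9-4\beta-4\beta^2).$$
All three are positive on $[-1,1]$, so both roots satisfy $\operatorname{Re}\nu<-\frac14$.

As $\delta\downarrow0$, two roots of the cubic tend to these, while the sum of all three tends to $-\infty$. We choose first $\delta$ small, then $\kappa$ small, then $\gamma$ large. By compactness, each choice is uniform in the load. All eigenvalues then satisfy $\operatorname{Re}p<-\omega/(2\kappa)$. □

**Remark 4.** Take the tuning $a=20\pi$, $\alpha=200\pi$ of [14], the load $m=j/2$ and $\omega=10\pi$. Then $b_1=4/17$, $b_2=1/17$, and (16) equals $-2a/17$, so high gain is destabilizing. The tests in [14] are reported for $L_d=L_q$, where $\tilde d\equiv0$ and this effect is absent.

### 5.2 Global convergence

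To reach the optimal order globally, we project $\hat{\mathbf x}$ onto a half-plane before normalizing it. For $\omega>0$, set
$$\mathbf n:=-j\frac{\Phi}{|\Phi|},\qquad \check{\mathbf x}:=\hat{\mathbf x}+\max\Big\{0,\frac{\psi_m}2-\mathbf n^\top\hat{\mathbf x}\Big\}\,\mathbf n,\qquad \hat{\mathbf c}:=\frac{\check{\mathbf x}}{|\check{\mathbf x}|},\tag{17}$$
where $\mathbf n$ is any unit vector if $\Phi=0$. Solutions are understood in Filippov's sense.

**Proposition 3.** Consider the motor (1) and the observer (2), (3).

**(i)** (*Arbitrary motion.*) Use the standard safeguard. Suppose that $\mathbf i$ and $\Phi$ are bounded, $|\mathbf x|\ge x_{\min}\ge2\epsilon$, and $Q(t)\ge qI>0$ for $t\ge T$. Suppose also that
$$\Lambda:=\frac{4\alpha^2\ell^2\|\mathbf i\|_\infty^2}{q\,x_{\min}^2}<1 .$$
Then, for every $\gamma>0$ and all initial errors, $\tilde{\mathbf x}=O(\mathrm e^{-\sigma t})$ for each $\sigma>0$ such that
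$$2\sigma\le\alpha,\qquad 2\sigma<a,\qquad \frac{2\sigma}{\gamma q}+\frac{a\Lambda}{a-2\sigma}\le1 .\tag{18}$$

**(ii)** (*Optimal order.*) Under Assumption 1, use (17) and $a=\alpha=\omega/(4\kappa)$, with $\kappa$ sufficiently small. Then $\tilde{\mathbf x}$ converges exponentially to zero for every $\gamma>0$, every $m\in\mathcal L$ and all initial errors. For all sufficiently large $\gamma$, it does so with rate $\omega/(16\kappa)$.

*Proof.* Since $\hat{\mathbf c}$ is bounded, (15) is a linear system with bounded input, and solutions exist for all time. We first show that the conclusion of (i) follows whenever, for some $\Lambda<1$ and all large $t$,
$$Q\ge qI,\qquad \alpha^2w^2\le\Lambda\,\tilde{\mathbf x}^\top Q\tilde{\mathbf x}.\tag{19}$$
Realize $\tilde d=-H_1[w]$ by $\dot z=\alpha(w-z)=-\tilde d$. Let $W:=\xi^\top Q^{-1}\xi$, the usual least-squares storage function. From (3) and (15),
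$$\tfrac1\gamma\tfrac d{dt}|\tilde{\mathbf x}|^2\le-\tilde{\mathbf x}^\top Q\tilde{\mathbf x}+W,$$
$$\dot W=-aW+a\tilde d^2-a(\tilde d-\Phi^\top Q^{-1}\xi)^2,$$
$$\tfrac d{dt}(\alpha z^2)=\alpha^2w^2-\alpha^2z^2-\tilde d^2 .$$
Define $V:=|\tilde{\mathbf x}|^2/\gamma+(W+a\alpha z^2)/(a-2\sigma)$. By (18) and (19),
$$\dot V+2\sigma V\le-\Big(1-\frac{2\sigma}{\gamma q}-\frac{a\Lambda}{a-2\sigma}\Big)\tilde{\mathbf x}^\top Q\tilde{\mathbf x}-\frac{a\alpha(\alpha-2\sigma)}{a-2\sigma}z^2\le0 .$$
It remains to verify (19) in each case.

(i) If $|\hat{\mathbf x}|\ge\epsilon$, the triangle inequality gives $|\hat{\mathbf c}-\mathbf c|\le2|\tilde{\mathbf x}|/|\mathbf x|$. Otherwise $|\tilde{\mathbf x}|\ge|\mathbf x|/2$, and the same bound holds. It is preserved by Filippov convexification, and it gives (19).

(ii) Suppose first that $\Phi$ and $Q$ are in steady state. Use the subscripts $\Phi$ and $n$ for components along $\Phi/|\Phi|$ and $\mathbf n$. In this basis $\Phi(t-s)=|\Phi|\operatorname{col}(\cos\omega s,\sin\omega s)$. Integrating $\Phi\Phi^\top$ against $a\mathrm e^{-as}$ and inverting gives
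$$Q^{-1}=\frac1{\omega^2|\Phi|^2}\begin{bmatrix}2\omega^2&-a\omega\\-a\omega&a^2+2\omega^2\end{bmatrix}.$$
By (5), the angle from $\mathbf n$ to $\mathbf c$ is $\delta:=\chi+\arctan4\kappa$, so $0<\delta\le(\frac92+o(1))\kappa$. In particular $\mathbf x_n>\psi_m/2$ for small $\kappa$.

The projection in (17) therefore multiplies $\tilde{\mathbf x}_n$ by a number in $[0,1]$ and leaves $\tilde{\mathbf x}_\Phi$ unchanged. Since $\arctan$ is 1-Lipschitz, there is $\tau\in[0,\tan\delta]$ such that
$$|\hat{\mathbf c}-\mathbf c|\le\Big|\frac{\check{\mathbf x}_\Phi}{\check{\mathbf x}_n}-\tan\delta\Big|\le\frac2{\psi_m}\,|\tilde{\mathbf x}_\Phi-\tau\tilde{\mathbf x}_n| .$$
Using $|\ell\,\mathbf i|\le\psi_m^2\kappa$ and the Cauchy–Schwarz inequality in the $Q$-norm,
$$\alpha^2w^2\le\frac{4\psi_m^2\kappa^2\alpha^2}{|\Phi|^2}\Big[1+\Big(1+\frac{a\tau}\omega\Big)^2+2\tau^2\Big]\,\tilde{\mathbf x}^\top Q\tilde{\mathbf x}.$$
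As $\kappa\to0$, we have $|\Phi|\to2\psi_m\omega$ and $a\tau/\omega\le\frac98+o(1)$. The coefficient is thus at most $\frac{353}{1024}+o(1)<\frac25$, uniformly in $m$ and $\tilde{\mathbf x}$.

The signals $\Phi$ and $Q$ converge to their steady states independently of $\tilde{\mathbf x}$. By continuity, (19) holds for large $t$ with $\Lambda=2/5$ and with $q$ independent of $m$. For every $\gamma$, (18) then has a solution $\sigma>0$. It holds with $\sigma=a/4=\omega/(16\kappa)$ as soon as $\gamma q\ge10\sigma$. □

**Remark 5.** The stability proof in the arXiv version of [14] decreases $\alpha$ while treating $q$ as fixed. However, $\Phi=O(\alpha)$ after its transient, by Lemma 1. So $q=O(\alpha^2)$, and decreasing $\alpha$ does not drive $\Lambda$ to zero. Some condition on the operating point is needed: in the region of Proposition 2(i), no $\alpha$ gives exponential stability for all $\gamma$.

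**Remark 6.** For small $\kappa$, the safeguard (17) is inactive near the true flux in steady state. The observer of Proposition 3(ii) is therefore subject to Proposition 1, and its global rate is optimal up to a constant factor.

## 6 Conclusion

At constant speed and load, certainty-equivalent compensation of the saliency limits the worst-case rate of every estimator satisfying Assumption 2. The limit is proportional to the back-emf $\omega\psi_m$ divided by the largest saliency flux $|L_0\mathbf i|$. For small saliency the sharp constant is $\sqrt5-1$. The move from the gradient to the KRE made in [14] gains the whole available order, from $\omega$ to $\omega/\kappa$. Any further change of estimator within the class can gain only a constant factor.

The sharp constants are approached here only locally. We do not know whether they can be approached globally, or whether the standard safeguard allows global convergence at order $\omega/\kappa$.
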